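# A Short Proof of the Utilitarian Reduction for Symmetric Major-Minor Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit fair resource allocation in major-minor weakly coupled Markov decision processes (M2WCMDPs). Tu, Adulyasak and Delage (2026) showed that, under symmetry, the utilitarian problem has a permutation-invariant optimal policy, and that every such policy also solves the fairness-aware problem. We give a short, self-contained proof under the same hypotheses. The policy is obtained by acting greedily, with uniform tie-breaking, on the best value attainable over all policies and all relabellings of the state. One chain of inequalities shows that it is optimal. The proof uses no occupancy measures, no permuted policies, and no fixed-point theorem.

## 1 Introduction

Weakly coupled Markov decision processes (MDPs) describe populations whose members evolve separately but draw on common resources (Adelman and Mersereau, 2008). Tu et al. (2026) add a platform with its own state and decisions, and trade its reward off against a concave measure of the participants' welfare. Their main theorem says that, for identical participants, this nonlinear problem is solved by any permutation-invariant policy that is optimal when welfare is replaced by the mean.

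Their proof, like that of the earlier platform-free version (Tu et al., 2024), symmetrizes an arbitrary policy. It relates the values of the $N!$ permuted policies by induction, passes to their occupancy measures, and averages these using the convexity of the occupancy polytope. It then returns to a stationary policy through Theorem 6.9.1 of Puterman (2005). One could instead appeal to the known existence of symmetric optimal policies in symmetric MDPs (Zinkevich and Balch, 2001). The usual proof of that result, however, rests on the theory of the Bellman optimality equation.

Our contribution is a proof that needs neither theory. We work with the supremum of the utilitarian value over all policies *and all relabellings of the starting state*. This function is symmetric by definition, and it dominates every policy by definition. It remains only to see that its greedy policy attains it, and this follows by conditioning on the first transition. The greedy comparison is a classical dynamic programming device, and the use of concavity is that of Tu et al. (2026). We claim only the shorter route to their theorem, and no cited result is used in the proof.

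*Paper structure.* Section 2 recalls the model. Section 3 states two lemmas and the reduction theorem, and Section 4 concludes. Appendix A discusses earlier work, and Appendix B contains all the proofs.

## 2 Fairness-Aware Major-Minor Weakly Coupled Markov Decision Processes

We recall the dynamics in Section 2.1 and the objectives in Section 2.2, both from Tu et al. (2026). Section 2.3 gives a small example.

**Notation.** We write $[N]:=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, and $\bar v$ for the mean of the entries of $\boldsymbol v\in\mathbb R^N$. The group $\mathcal G^N$ of permutation matrices acts on $N$-tuples by reordering their entries.

### 2.1 Model Formulation

An M2WCMDP has a platform, indexed by $0$, and participants $n\in[N]$, each with finite state and action sets. A joint state is $z=(s^0,\boldsymbol s)$ with $\boldsymbol s=(s^1,\dots,s^N)$, and a joint action is $y=(a^0,\boldsymbol a)$ with $\boldsymbol a=(a^1,\dots,a^N)$. Given consumptions $d_k$ and budgets $b_k$, the feasible actions at $z$ form the set

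$$
\mathcal Y(z):=\Big\{(a^0,\boldsymbol a)\ \Big|\ \sum_{n=1}^N d_k(a^n\mid s^n)\le b_k(s^0)\ \text{ for all } k\in[K]\Big\}. \tag{1}
$$

These sets are nonempty, as they must be for a policy to exist. The next state is drawn from

$$
P(\tilde z\mid z,y):=p^0(\tilde s^0\mid z,y)\prod_{n=1}^N p^n(\tilde s^n\mid s^0,s^n,a^0,a^n). \tag{2}
$$

The platform earns $r^0(z,y)$. The participants earn the vector $\boldsymbol r(z,y)$, whose $n$-th entry is $r^n(s^0,s^n,a^0,a^n)$.

Let $\Pi$ be the set of stationary randomized policies, so that $\pi(\cdot\mid z)$ is a distribution on $\mathcal Y(z)$ for each $\pi\in\Pi$. With initial state $z_0\sim\mu$ and discount factor $\gamma\in[0,1)$, the values of $\pi$ are

$$
V^0_0(\pi):=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[r^0(z_t,y_t)],\qquad
\boldsymbol V_0(\pi):=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[\boldsymbol r(z_t,y_t)].
$$

### 2.2 Fair Optimization Problem

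**Definition 1 ($\rho$-fairness).** A fairness measure is a function $\rho:\mathcal V\to\mathbb R$ on a convex set $\mathcal V\subseteq\mathbb R^N$ closed under $\mathcal G^N$. It is required to be nondecreasing and concave, to satisfy $\rho[Q\boldsymbol v]=\rho[\boldsymbol v]$ for all $Q\in\mathcal G^N$ and $\boldsymbol v\in\mathcal V$, and to satisfy $\rho[\alpha\mathbf 1]=\alpha$ whenever $\alpha\mathbf 1\in\mathcal V$.

**Assumption 1.** $\boldsymbol V_0(\pi)\in\mathcal V$ for every $\pi\in\Pi$.

Fix a fairness measure $\rho$ and a weight $\lambda\ge0$. The fairness-aware and utilitarian objectives, both maximized over $\Pi$, are

$$
G_\rho(\pi):=V^0_0(\pi)+\lambda\,\rho[\boldsymbol V_0(\pi)],\qquad
G_U(\pi):=V^0_0(\pi)+\frac{\lambda}{N}\,\mathbf 1^\top\boldsymbol V_0(\pi).
$$

### 2.3 An Illustrative Example

**Example 1 (One Unit, Two Participants).** Take a single joint state, a platform with one action and no reward, and two participants with actions $a^n\in\{0,1\}$ subject to $a^1+a^2\le1$. Let participant $n$ earn $a^n$, and set $\lambda=1$ and $\rho=\min$. Always serving the first participant attains $\max G_U=\frac1{2(1-\gamma)}$ but gives $G_\rho=0$. Tossing a fair coin gives $G_\rho=G_U=\frac1{2(1-\gamma)}$. The way utilitarian ties are broken therefore matters. $\square$

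## 3 Utilitarian Reduction under Symmetry

A permutation $Q\in\mathcal G^N$ relabels the participants and leaves the platform alone: $Qz:=(s^0,Q\boldsymbol s)$ and $Qy:=(a^0,Q\boldsymbol a)$.

**Definition 2 (Symmetric M2WCMDP).** An M2WCMDP is called symmetric when the following hold for all $Q$, $z$ and $y$:

1. All participants have the same state set, action set, kernel $p^n$ and reward $r^n$.
2. $\mu(Qz)=\mu(z)$.
3. $p^0(\cdot\mid Qz,Qy)=p^0(\cdot\mid z,y)$ and $r^0(Qz,Qy)=r^0(z,y)$.

In a symmetric model, relabelling only reorders the terms of the sum in (1), the factors of the product in (2), and the entries of $\boldsymbol r$. Hence

$$
\mathcal Y(Qz)=Q\mathcal Y(z),\qquad
P(Q\tilde z\mid Qz,Qy)=P(\tilde z\mid z,y),\qquad
\boldsymbol r(Qz,Qy)=Q\boldsymbol r(z,y). \tag{3}
$$

**Definition 3 (Permutation-Invariant Policy).** A policy $\pi\in\Pi$ is permutation-invariant if $\pi(Qy\mid Qz)=\pi(y\mid z)$ for all $Q$, $z$ and $y\in\mathcal Y(z)$.

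The reduction rests on two facts about these policies. The first is that the two objectives agree on them.

**Lemma 1 (Tight Utilitarian Bound).** *In a symmetric M2WCMDP satisfying Assumption 1, $G_\rho(\pi)\le G_U(\pi)$ for all $\pi\in\Pi$, with equality if $\pi$ is permutation-invariant.*

The second is that one of them solves the utilitarian problem.

**Lemma 2 (Invariant Utilitarian Optimum).** *In a symmetric M2WCMDP, some permutation-invariant policy maximizes $G_U$ over $\Pi$.*

The lemmas are proved in Appendices B.1 and B.2. They combine in one line (Appendix B.3) to give Theorem 1 of Tu et al. (2026).

**Theorem 1 (Utilitarian Reduction).** *Consider a symmetric M2WCMDP satisfying Assumption 1. The set $\Pi^*_{U,\mathrm{PI}}$ of permutation-invariant policies that maximize $G_U$ over $\Pi$ is nonempty, and*

$$
G_\rho(\pi^*)=\max_{\pi\in\Pi}G_\rho(\pi)\qquad\text{for every }\pi^*\in\Pi^*_{U,\mathrm{PI}}.
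$$

**Remark 1.** The proofs never use the monotonicity of $\rho$, and they use the forms (1) and (2) only through (3). The theorem therefore also covers correlated transitions and nonlinear constraints that satisfy (3).

## 4 Conclusion

The utilitarian reduction follows from three observations. Concave symmetric welfare is at most the mean. A permutation-invariant policy gives all participants the same value. Uniform tie-breaking on a symmetric upper envelope of the values is optimal. In particular, the theorem does not require the symmetrization of arbitrary policies (Lemma 1 of Tu et al., 2026), a separate statement that we neither use nor reprove.

## References

Adelman, D. and Mersereau, A. J. (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727.

Li, Y. et al. (2021). Permutation invariant policy optimization for mean-field multi-agent reinforcement learning: A principled approach. arXiv:2105.08268.

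Puterman, M. L. (2005). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Ravindran, B. and Barto, A. G. (2001). Symmetries and model minimization in Markov decision processes. Technical Report 01-43, University of Massachusetts, Amherst.

Singh, S. P. and Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233.

Szepesvári, C. (n.d.). The fundamental theorem. In *RL Theory*, lecture notes, University of Alberta.

Tu, X., Adulyasak, Y., Akbarzadeh, N., and Delage, E. (2024). Fair resource allocation in weakly coupled Markov decision processes. arXiv:2411.09804.

Tu, X., Adulyasak, Y., and Delage, E. (2026). Fair policy optimization in major-minor weakly coupled Markov decision processes. arXiv:2609.36174.

Wang, D., Walters, R., and Platt, R. (2022). SO(2)-equivariant reinforcement learning. arXiv:2203.04439.

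Zhen, S., Zhang, Y., Wang, Y., and Yu, Y. (2026). Reflex: Reinforcement learning with reflection symmetry exploitation in state-based continuous control. arXiv:2605.23415.

Zinkevich, M. and Balch, T. (2001). Symmetry in Markov decision processes and its implications for single agent and multiagent learning. In *International Conference on Machine Learning*.

## Appendix A Literature Review

**Fairness in Weakly Coupled MDPs.** Tu et al. (2024) proved the reduction without a platform, for the generalized Gini function and then for concave, symmetric, normalized measures. Tu et al. (2026) extended it to M2WCMDPs. These are the only proofs we know of, and both go through occupancy measures. The inequality in Lemma 1 is their Jensen step. The equality in Lemma 1 could be deduced from their lemma on permuted policies, but for an invariant policy it can be read directly from the probability of a history.

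**Symmetric MDPs.** Lemma 2 is an instance of a known principle (Zinkevich and Balch, 2001; Ravindran and Barto, 2001). Li et al. (2021, Proposition 2.1) state it for permutations of agents. The usual argument appears in Wang et al. (2022, Proposition 4.1) and Zhen et al. (2026, Section 4.2). It deduces the symmetry of the optimal value from that of the Bellman equation, and takes three theorems as input: the optimal value solves this equation, the solution is unique, and its greedy policies are optimal. Appendix B.2 assumes none of them. Placing the relabellings inside the supremum removes the need to prove that the optimal value is symmetric.

**Greedy Policies.** Comparing the supremum of the policy values with the value of its greedy policy is a standard way to prove that optimal policies exist; see Szepesvári's lecture notes. Uniform tie-breaking is also standard, as is bounding a worst-case loss in terms of $\gamma$ times itself (e.g., Singh and Yee, 1994). Appendix B.2 applies these devices to the enlarged supremum.

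## Appendix B Proofs of Section 3

### B.1 Proof of Lemma 1

Let $\boldsymbol v:=\boldsymbol V_0(\pi)\in\mathcal V$. The $N$ cyclic shifts of $\boldsymbol v$ lie in $\mathcal V$, have the same value under $\rho$, and average to $\bar v\mathbf 1$. Thus $\bar v\mathbf 1\in\mathcal V$, and concavity gives $\rho[\boldsymbol v]\le\rho[\bar v\mathbf 1]=\bar v$. Since $\lambda\ge0$, we get $G_\rho(\pi)\le G_U(\pi)$.

Now let $\pi$ be permutation-invariant. A feasible history $(z_0,y_0,\dots,z_t,y_t)$ has probability

$$
\mu(z_0)\,\pi(y_0\mid z_0)\prod_{j=1}^{t}P(z_j\mid z_{j-1},y_{j-1})\,\pi(y_j\mid z_j),
$$

and no factor changes when $Q$ is applied to every state and action. So $(Qz_t,Qy_t)$ has the same law as $(z_t,y_t)$, and by (3),

$$
Q\boldsymbol v=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[\boldsymbol r(Qz_t,Qy_t)]=\boldsymbol v\qquad\text{for all }Q\in\mathcal G^N.
$$

Hence $\boldsymbol v=\bar v\mathbf 1$, so $\rho[\boldsymbol v]=\bar v$ and $G_\rho(\pi)=G_U(\pi)$. $\square$

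### B.2 Proof of Lemma 2

The utilitarian reward $c:=r^0+\frac\lambda N\mathbf 1^\top\boldsymbol r$ satisfies $c(Qz,Qy)=c(z,y)$. Let $J_\pi(z)$ be its expected discounted sum under $\pi$ from state $z$, so that $G_U(\pi)=\sum_z\mu(z)J_\pi(z)$. Conditioning on the first transition gives

$$
J_\pi(z)=\sum_{y\in\mathcal Y(z)}\pi(y\mid z)\Big[c(z,y)+\gamma\sum_{\tilde z}P(\tilde z\mid z,y)\,J_\pi(\tilde z)\Big]. \tag{4}
$$

Define

$$
w(z):=\sup_{\pi\in\Pi,\ Q\in\mathcal G^N}J_\pi(Qz),\qquad
H(z,y):=c(z,y)+\gamma\sum_{\tilde z}P(\tilde z\mid z,y)\,w(\tilde z).
$$

Both are finite because $|J_\pi|\le\max|c|/(1-\gamma)$. Let $\hat\pi(\cdot\mid z)$ be the uniform distribution on the maximizers of $H(z,\cdot)$ in $\mathcal Y(z)$.

*The policy $\hat\pi$ is permutation-invariant.* Since $\mathcal G^N$ is a group, $w(Qz)=w(z)$. Reindexing the sum over $\tilde z$ by $Q$ and using (3) then gives $H(Qz,Qy)=H(z,y)$. So $Q$ maps the maximizers at $z$ bijectively onto those at $Qz$, and $\hat\pi(Qy\mid Qz)=\hat\pi(y\mid z)$.

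*The policy $\hat\pi$ is optimal.* Put $\varepsilon:=\max_z\,[w(z)-J_{\hat\pi}(z)]$. For all $\pi$, $Q$ and $z$,

$$
J_\pi(Qz)\ \le\ \max_{y\in\mathcal Y(Qz)}H(Qz,y)\ =\ \max_{y\in\mathcal Y(z)}H(z,y)\ =\ \sum_{y\in\mathcal Y(z)}\hat\pi(y\mid z)H(z,y)\ \le\ J_{\hat\pi}(z)+\gamma\varepsilon .
$$

The first inequality follows from (4) and $J_\pi\le w$, and the last from (4) and $w\le J_{\hat\pi}+\varepsilon$. Taking the supremum over $\pi$ and $Q$ yields $w\le J_{\hat\pi}+\gamma\varepsilon$. Thus $\varepsilon\le\gamma\varepsilon$, so $\varepsilon\le0$. It follows that $J_\pi\le w\le J_{\hat\pi}$ for every $\pi\in\Pi$, and averaging over $\mu$ gives $G_U(\pi)\le G_U(\hat\pi)$. $\square$

### B.3 Proof of Theorem 1

The set $\Pi^*_{U,\mathrm{PI}}$ is nonempty by Lemma 2. For any $\pi^*\in\Pi^*_{U,\mathrm{PI}}$ and any $\pi\in\Pi$, Lemma 1 gives

$$
G_\rho(\pi)\le G_U(\pi)\le G_U(\pi^*)=G_\rho(\pi^*). \qquad\square
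$$
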